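# Pivotal Sampling Is Universal for Negative Association, but Not for Negative Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pivotal sampling selects rows through a tournament on a binary tree. It is one of many negatively dependent samplers known to solve agnostic active regression. We determine how much any of the others can improve on it when the sample size $k$ and the marginals are held fixed. First, every negatively associated sampler, including every determinantal one, is matched by pivotal sampling on a suitable *random* tree: the variance of every linear statistic grows by at most an absolute constant factor. For leverage score marginals and $k\gtrsim d\log d$, a corresponding guarantee holds for the regression error on every target. Second, for samplers that are only pairwise negatively correlated, the optimal factor is $\Theta(\log k)$. Such samplers can therefore reach variances that no negatively associated sampler can approach. Finally, the tree must be random: every single tree can lose a factor of $\Omega(\sqrt k)$.

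## 1 Introduction

In active regression we know a matrix $\mathbf A\in\mathbb R^{n\times d}$ of rank $d$ and may read $k$ entries of an arbitrary target $\mathbf b\in\mathbb R^n$. If $\mathbf x^*$ is the least squares solution, an estimate $\tilde{\mathbf x}$ has *excess error*

$$R=\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2-\|\mathbf A\mathbf x^*-\mathbf b\|_2^2 .$$

Leverage score sampling reads row $i$ with probability $p_i=\min(1,\kappa\tau_i)$, where $\tau_i$ is its leverage score and $\kappa\ge k/d$ is chosen so that $\sum_i p_i=k$. It then solves least squares on the sample with weights $1/p_i$.

Shimizu, Cheng, Musco and Weare (2024) showed that the rows need not be drawn independently. Any fixed-size sampler with these marginals and a constant one-sided $\ell_\infty$ independence parameter gives $R\le\epsilon\|\mathbf A\mathbf x^*-\mathbf b\|_2^2$, with probability $99/100$, from $O(d\log d+d/\epsilon)$ labels. From this large class they recommend pivotal sampling. Their general bound is a worst case over $\mathbf b$, so it leaves open whether another sampler could be far better on the targets one cares about.

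### 1.1 Designs and Pivotal Sampling

**Definition 1.1.** A *design* $\mu$ is the law of a random $\xi\in\{0,1\}^n$ with exactly $k$ ones. It has marginals $p_i=\mathbb E\xi_i>0$ and covariance matrix $\Sigma_\mu$. It is *negatively correlated* if $\operatorname{Cov}(\xi_i,\xi_j)\le0$ for all $i\ne j$. It is *negatively associated* (NA) if any two nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.

Strongly Rayleigh designs are NA (Borcea et al., 2009). They include determinantal designs, volume sampling, conditional Poisson sampling and pivotal sampling on a fixed tree (Brändén and Jonasson, 2012).

Pivotal sampling (Deville and Tillé, 1998) places the probabilities at the leaves of a binary tree $T$. At each internal node, the survivors of the two subtrees play a match. Suppose their current values are $\alpha,\beta\in[0,1)$.

- If $\alpha+\beta<1$, one player is set to $0$ and the other survives with value $\alpha+\beta$. The first player survives with probability $\alpha/(\alpha+\beta)$. If both values are zero, either survives.
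- If $\alpha+\beta\ge1$, one player is set to $1$ and the other survives with value $\alpha+\beta-1$. The first player survives with probability $(1-\alpha)/(2-\alpha-\beta)$.

The leaves set to $1$ form the sample.

We use one convention for large probabilities. A row with $p_i=1$ is always taken and stays outside the tree. A row with $1/2<p_i<1$ gets two leaves of value $p_i/2$, and $\xi_i$ counts how many are selected. Such a row may be counted twice, but still $\mathbb E\xi_i=p_i$ and at most $k$ labels are read. If no $p_i$ lies in $(1/2,1)$, this is ordinary pivotal sampling.

We write $\Sigma_T$ for the resulting covariance matrix. Drawing the tree at random gives covariance $\mathbb E_T\Sigma_T$.

### 1.2 Our Contributions

A tree is a restrictive way to organize repulsion between samples, and a determinantal kernel appears to offer much more freedom. This leads to our question:

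> *With the sample size and marginals held fixed, how much can any other negatively dependent sampler improve on a tournament?*

For NA samplers, the answer is a constant factor.

**Theorem 1.1.** *For every NA design $\mu$ there is a distribution over trees such that pivotal sampling with the marginals of $\mu$ satisfies*

$$\mathbb E_T\Sigma_T\preceq C\,\Sigma_\mu,\qquad C=2256 .$$

We have not optimized $C$. The bound assumes no geometry on the rows, and one distribution serves all linear statistics at once. It gives a regression guarantee that holds target by target.

**Corollary 1.1.** *There are absolute constants $c_0,C_0$ with the following property. Let $\mu$ be an NA design with leverage score marginals and $k\ge c_0d\log(2d)$. There is a distribution over trees such that, for every $\mathbf b$, pivotal sampling has excess error at most $C_0\,\mathbb E_\mu R$ with probability at least $99/100$.*

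Theorem 1.1 concerns only second moments, so one might expect pairwise negative correlation to be enough. Our second result shows that it is not, and determines the loss.

**Theorem 1.2.**

1. *For every negatively correlated design $\mu$, some distribution over trees satisfies $\mathbb E_T\Sigma_T\preceq O(\log 2k)\,\Sigma_\mu$.*
2. *For infinitely many $k$ there is a negatively correlated design $\mu$, with equal marginals at most $1/2$, with the following property. If $\nu$ is any mixture of NA designs that each have these marginals, then some $\mathbf b\in\{0,1\}^n$ satisfies*
$$\mathbf b^T\Sigma_\nu\mathbf b\ \ge\ \Omega(\log k)\cdot\mathbf b^T\Sigma_\mu\mathbf b\ >\ 0 .$$

Part 2 applies in particular to random trees and to determinantal designs. It is also a regression lower bound: if $\mathbf A$ is the all-ones column, the leverage scores are equal and $\mathbb ER=(n/k^2)\,\mathbf b^T\Sigma\mathbf b$.

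Two further strengthenings of Theorem 1.1 fail by larger margins.

**Proposition 1.3.**

1. *For infinitely many $k$ there is a strongly Rayleigh design $\mu$ such that $\Sigma_T\preceq\lambda\Sigma_\mu$ for a single tree $T$ forces $\lambda\ge\sqrt k/4$.*
2. *There is a one-sided $\ell_\infty$ independent design with parameter $2$ that no distribution over trees matches within any finite factor.*

### 1.3 Related Work

The variance comparisons we know of involve a particular competitor or a restricted family. Chauvet and Ruiz-Gazen (2016) show that ordered pivotal sampling improves on multinomial sampling. Bai (2022) shows that matched pairs are optimal among stratified experiments with treatment probability $1/2$. Loonis and Mary (2019) and Loonis (2023) study the determinantal design of least variance with prescribed marginals. Theorem 1.1 compares against all NA designs, for all targets simultaneously.

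Determinantal methods have been proposed for integration (Bardenet and Hardy, 2020) and for regression (Dereziński et al., 2018). The local pivotal method of Grafström et al. (2012) chooses its matches adaptively. It is negatively correlated, so Theorem 1.2 applies to it.

One step of our proof bounds the cost of transporting a sample to its mean. Such bounds are known for point processes on Euclidean spaces, spheres and tori (Borda et al., 2023; Butez et al., 2024; Lachièze-Rey and Yogeshwaran, 2024). We need a version for arbitrary costs, which we prove below.

We borrow the following tools:

- the clustering step of Charikar et al. (2002);
- the monotone couplings used in Poisson approximation (Barbour et al., 1992);
- the use of tree metrics to bound transport costs (Charikar, 2002);
- the use of duality to obtain a distribution over trees, as in Räcke (2008).

Our lower bound uses codes of large dual distance, an idea taken from Khot and Naor (2006).

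### 1.4 Notation and Preliminaries

For a vector $z$, let $z(S)=\sum_{i\in S}z_i$. We call $p(S)$ the *mass* of $S$. For $i\ne j$ put $w_{ij}=-\operatorname{Cov}(\xi_i,\xi_j)$. A *cost* is a symmetric nonnegative matrix $c$ with zero diagonal, and

$$\mathcal E_\mu(c)=\sum_{i<j}w_{ij}c_{ij}.$$

Since the sample size is fixed, $\sum_{j\ne i}w_{ij}=\operatorname{Var}\xi_i$. Hence, for any vectors $\mathbf f_i$,

$$\mathbb E\Big\|\sum_i(\xi_i-p_i)\mathbf f_i\Big\|_2^2=\sum_{i<j}w_{ij}\|\mathbf f_i-\mathbf f_j\|_2^2. \tag{1.1}$$

**Stakes.** A match transfers a mean-zero amount between its players. The variance of this amount, which we call the *stake* $\sigma$, is $\alpha\beta$ if $\alpha+\beta<1$ and $(1-\alpha)(1-\beta)$ otherwise. A survivor's value is the fractional part of the mass of its subtree, so stakes are deterministic. Let $I_v,J_v$ be the rows that meet at node $v$. Orthogonality of martingale increments gives

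$$\mathcal E_T(c)=\sum_v\sigma_v\,\mathbb E\,c_{I_vJ_v}. \tag{1.2}$$

**Flows.** If $\sum_a z_a=0$, let $\|z\|_c$ be the minimum of $\sum_{a\ne b}c_{ab}x_{ab}$ over flows $x\ge0$ with $\sum_b(x_{ab}-x_{ba})=z_a$ for every $a$.

Rows with $p_i=1$ contribute no covariance. We delete them except in Appendix A.1, and assume that some rows remain.

## 2 Our Method

We first build one tree for one pseudometric $\rho$ on the rows. The natural approach is to cluster nearby rows and sample within each cluster. The difficulty is that cluster masses are not integers. Because the marginals are fixed, the fractional remainders must be carried between clusters until they add up to whole samples. We route them using a pilot set $S$ of $k$ rows, whose labels are never read.

**Algorithm 1: Tree Construction from a Pilot Set**

*Input:* marginals $p$, a pseudometric $\rho$, and a set $S$ of $k$ rows.

1. Let $r_i$ be the least radius for which the closed ball around $i$ has mass at least $1/2$.
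2. Scan the rows by nondecreasing $r_i$. Make $i$ a *hub* unless an earlier hub lies within distance $2r_i$.
3. Assign each row $i$ to a nearest hub $\pi(i)$. The cluster of hub $h$ is $K_h=\pi^{-1}(h)$.
4. Find a minimum-cost flow on the hubs, with costs $\rho(h,h')^2$ and net outflow $|S\cap K_h|-p(K_h)$ at $h$. Take a basic solution, so that its support is a forest. Root each component.
5. Play one *stage* for each hub, children before parents. In stage $h$, the survivors of the children of $h$ first play each other in any fixed order. The leaves of $K_h$ then enter one at a time, each playing the current survivor if there is one.
6. Join the survivors of the roots in any order, and return the resulting binary tree.

Each step takes polynomial time. The order in Step 5 matters: a survivor arriving from another cluster is likely to be replaced by a local row, so few rows travel far along the forest.

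## 3 Theoretical Analysis

For the clustering in Algorithm 1, define

$$\Lambda=\sum_ip_i\,\rho(i,\pi(i))^2,\qquad \hat c_{ij}=\rho(\pi(i),\pi(j))^2 .$$

Theorem 1.1 rests on three ingredients, proved in Appendix A.

**Lemma 3.1 (Clustering).** *Every cluster has mass at least $1/2$. If $\mu$ is negatively correlated, then $\Lambda\le16\,\mathcal E_\mu(\rho^2)$ and $\mathcal E_\mu(\hat c)\le45\,\mathcal E_\mu(\rho^2)$.*

**Lemma 3.2 (Routing).** *If $\mu$ is NA, then $\mathbb E\|\xi-p\|_c\le4\,\mathcal E_\mu(c)$ for every cost $c$.*

**Lemma 3.3 (From flows to trees).** *For every $S$, the tree of Algorithm 1 satisfies*
$$\mathcal E_T(\rho^2)\le6\Lambda+12\,\|\mathbf 1_S-p\|_{\hat c}.$$

Drawing $S$ from $\mu$ therefore gives a tree that is good for $\rho$ in expectation. The minimax theorem then gives a random tree that is good for all linear statistics.

### 3.1 Pairwise Negative Correlation

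Only Lemma 3.2 uses more than pairwise information. Without negative association it still holds up to a logarithmic factor, by embedding into tree metrics.

To show that this loss is real, we place mass $1+\eta$ at each vertex of the $m$-dimensional cube, with $\eta$ exponentially small. Gathering the remainders into whole samples costs $\Omega(m)$ per unit of mass, and every NA design must pay this cost in variance. A negatively correlated design can avoid it. We add a rare fluctuation of the whole cube that exactly cancels all long-range covariances. Appendix B gives the details.

## 4 Conclusion and Future Work

Up to a constant factor, minimizing variance over NA designs is a matter of choosing a distribution over trees. Larger gains require leaving that class, and gains beyond a logarithmic factor require positively correlated pairs.

Our comparison is structural. It does not say that a particular heuristic, such as PCA splitting, finds the right trees. We leave open the best constant in Theorem 1.1, whether rows with $1/2<p_i<1$ need two leaves, and whether adaptive tournaments can gain more than a constant factor.

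## A Proof of Theorem 1.1

**Proof of Lemma 3.1.** Distinct hubs satisfy $\rho(h,h')>2\max(r_h,r_{h'})$. So each row within distance $r_h$ of $h$ is strictly closer to $h$ than to any other hub, and $p(K_h)\ge1/2$.

Write $V=\mathcal E_\mu(\rho^2)$. If $r_i>0$, the open ball $B$ of radius $r_i$ around $i$ contains $i$ and has mass below $1/2$. Since $w_{ij}\le p_ip_j$,

$$\sum_{j\notin B}w_{ij}\ge p_i(1-p_i)-p_i\big(p(B)-p_i\big)\ge p_i/2 .$$

Thus $p_ir_i^2\le2\sum_{j\ne i}w_{ij}\rho(i,j)^2$ for every $i$, and $\sum_ip_ir_i^2\le4V$. Step 2 ensures that $\delta_i:=\rho(i,\pi(i))\le2r_i$, so $\Lambda\le16V$.

Finally, $\rho(\pi(i),\pi(j))\le\rho(i,j)+\delta_i+\delta_j$, and $\sum_{i<j}w_{ij}(\delta_i+\delta_j)^2\le2\Lambda$. Minkowski's inequality gives $\mathcal E_\mu(\hat c)\le(1+\sqrt{32})^2V\le45V$. ∎

**Proof of Lemma 3.2.** We may assume that $c_{ab}>0$ for $a\ne b$, by adding a small constant and letting it tend to zero.

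*A coupling.* By NA, conditioning on $\xi_i=1$ stochastically decreases the vector of the other coordinates. By Strassen's theorem (1965), we can couple $\xi$ with a vector $\xi^i$ that has this conditional law so that $\xi^i_j\le\xi_j$ for all $j\ne i$. Both vectors have $k$ ones. So either $\xi^i=\xi$, or $\xi^i=\xi+e_i-e_j$ for one $j\ne i$. Comparing the means of coordinate $j$ gives

$$\Pr[\xi^i=\xi+e_i-e_j]=p_j-\mathbb E[\xi_j\mid\xi_i=1]=w_{ij}/p_i. \tag{A.1}$$

*Potentials.* Fix $t>0$. For $z$ with zero sum, let $\psi(z)$ maximize

$$\langle\psi,z\rangle+t\sum_{a\ne b}\log(c_{ab}-\psi_a+\psi_b)$$

over the set where $\sum_a\psi_a=0$ and $|\psi_a-\psi_b|<c_{ab}$ for all $a\ne b$. This set is bounded. The objective is strictly concave on it and tends to $-\infty$ at its boundary, so the maximizer exists and is unique.

The objective is unchanged by adding a constant to $\psi$, so its full gradient vanishes at the maximizer. With $x_{ab}=t/(c_{ab}-\psi_a+\psi_b)$, this reads

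$$z_a=\sum_{b\ne a}(x_{ab}-x_{ba}). \tag{A.2}$$

Hence $x$ is a feasible flow, and

$$\|z\|_c\le\sum_{a\ne b}c_{ab}x_{ab}=\langle\psi(z),z\rangle+tn(n-1). \tag{A.3}$$

*Stability.* Let $z'=z+e_i-e_j$ with $i\neq j$. Put $\psi=\psi(z)$, $\psi'=\psi(z')$ and $\Delta=\psi'-\psi$. By (A.2), $\Delta$ is not constant. Each term $x_{ab}-x_{ba}$ is a strictly increasing function of $\psi_a-\psi_b$. So if $\Delta$ is maximal at $a$, then $z'_a>z_a$, which forces $a=i$. In the same way $\Delta$ is minimal at $j$. Since $\Delta$ sums to zero, $\Delta_j\le0$. Therefore

$$\Delta_i\le\Delta_i-\Delta_j=(\psi'_i-\psi'_j)+(\psi_j-\psi_i)\le2c_{ij}.$$

Combining this with (A.1),

$$\mathbb E\langle\psi(\xi-p),\xi-p\rangle=\sum_ip_i\,\mathbb E\big[\psi_i(\xi^i-p)-\psi_i(\xi-p)\big]\le\sum_i\sum_{j\ne i}2w_{ij}c_{ij}=4\,\mathcal E_\mu(c).$$

Apply (A.3) and let $t\to0$. ∎

**Proof of Lemma 3.3.** Since $\hat c$ vanishes inside clusters, the flow in Step 4 has cost $\|\mathbf 1_S-p\|_{\hat c}$.

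Let $D_h$ be the union of the clusters of $h$ and its descendants, and let $\alpha_h$ be the fractional part of $p(D_h)$. If $h$ is a root, then $p(D_h)=|S\cap D_h|$, so $\alpha_h=0$. Thus the matches in Step 6 have zero stake. If $h$ has parent $h^+$, the flow on the edge $hh^+$ has size

$$\big||S\cap D_h|-p(D_h)\big|\ge\alpha_h(1-\alpha_h).$$

Therefore

$$\Phi:=\sum_{h\text{ not a root}}\alpha_h(1-\alpha_h)\,\rho(h,h^+)^2\le\|\mathbf 1_S-p\|_{\hat c}.$$

Call $x(1-x)$ the *uncertainty* of a leaf with current value $x$. A match of stake $\sigma$ lowers the uncertainty of each player by exactly $\sigma$ in conditional expectation. For a leaf $\ell$ of $D_h$, let $q_h(\ell)$ be its expected uncertainty at the end of stage $h$. Only the survivor can still be uncertain, so

$$\sum_\ell q_h(\ell)=\alpha_h(1-\alpha_h). \tag{A.4}$$

*Uncertainty halves at each hub.* We claim that every leaf $\ell$ of $D_h$ satisfies

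$$q_{h^+}(\ell)\le q_h(\ell)/2. \tag{A.5}$$

No match increases expected uncertainty, so it suffices to consider the matches in which the leaves of $K_{h^+}$ enter. During these matches, $\ell$ is uncertain only if it is the current survivor. Suppose that the survivor has value $\alpha$ and the entering leaf has value $\beta\le1/2$. If $\alpha=0$, the uncertainty of $\ell$ is already zero. Otherwise the match multiplies its expectation by

$$1-\frac{\sigma}{\alpha(1-\alpha)}=\begin{cases}(1-\alpha-\beta)/(1-\alpha)&\text{if }\alpha+\beta<1,\\ (\alpha+\beta-1)/\alpha&\text{otherwise.}\end{cases}$$

The second factor is at most $\beta\le1/2$. If the second case never occurs, the factors telescope to

$$\frac{1-\alpha_0-p(K_{h^+})}{1-\alpha_0}\le1-p(K_{h^+})\le\frac12,$$

where $\alpha_0$ is the survivor's value before the first leaf enters. This proves (A.5).

*Summing over stages.* Identify each leaf with the location of its row, and set

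$$X=\sum_h\sum_\ell q_h(\ell)\rho(\ell,h)^2,\qquad Y=\sum_{h\text{ not a root}}\sum_\ell q_h(\ell)\rho(\ell,h^+)^2 .$$

In stage $h$ we use $\rho(I,J)^2\le2\rho(I,h)^2+2\rho(J,h)^2$ in (1.2). The stage then costs at most the sum, over leaves $\ell$, of $2\rho(\ell,h)^2$ times the expected drop in the uncertainty of $\ell$ during that stage. A leaf's initial uncertainty is at most its initial value. Hence

$$\mathcal E_T(\rho^2)\le2(\Lambda+Y-X).$$

By (A.5), $X\le\Lambda+Y/2$. By (A.4), the triangle inequality and $(a+b)^2\le\frac32a^2+3b^2$, we have $Y\le\frac32X+3\Phi$. Together these give $X\le4\Lambda+6\Phi$, and so

$$\mathcal E_T(\rho^2)\le2\Lambda+X+6\Phi\le6\Lambda+12\Phi. \qquad∎$$

**Putting it all together.** Fix $\rho$. The cost $\hat c$ does not depend on $S$. By Lemmas 3.1 and 3.2, some $S$ has $\|\mathbf 1_S-p\|_{\hat c}\le180\,\mathcal E_\mu(\rho^2)$. Lemma 3.3 then gives a tree with

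$$\mathcal E_T(\rho^2)\le(6\cdot16+12\cdot180)\,\mathcal E_\mu(\rho^2)=C\,\mathcal E_\mu(\rho^2).$$

Let $Z\succeq0$ have trace one. Write it as the Gram matrix of vectors $\mathbf f_i$, and take $\rho(i,j)=\|\mathbf f_i-\mathbf f_j\|_2$. By (1.1), some tree has $\langle Z,\Sigma_T-C\Sigma_\mu\rangle\le0$.

There are finitely many trees, and the matrices $Z$ form a compact convex set. By the minimax theorem, one distribution over trees has $\langle Z,\mathbb E_T\Sigma_T-C\Sigma_\mu\rangle\le0$ for all such $Z$. This is Theorem 1.1. ∎

### A.1 Proof of Corollary 1.1

Let $\mathbf U$ be an orthonormal basis for the columns of $\mathbf A$, with rows $\mathbf u_i$, and let $\mathbf z=\mathbf b-\mathbf A\mathbf x^*$. Put

$$\mathbf v_i=\frac{\mathbf u_i}{\sqrt{p_i}},\qquad \mathbf f_i=\frac{z_i\mathbf u_i}{p_i},\qquad \mathbf M=\sum_i\xi_i\mathbf v_i\mathbf v_i^T,\qquad \mathbf g=\sum_i\xi_i\mathbf f_i .$$

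Define $\mathbf y$ by $\mathbf U\mathbf y=\mathbf A(\tilde{\mathbf x}-\mathbf x^*)$. Then $R=\|\mathbf y\|_2^2$. The normal equations give $\mathbf M\mathbf y=\mathbf g$, even when $\mathbf M$ is singular. Also $\mathbb E\mathbf g=\mathbf U^T\mathbf z=0$. Let $V=\mathbb E_\mu\|\mathbf g\|_2^2$.

**Lower bound for $\mu$.** We have $\mathbb E\,\mathbf g^T\mathbf M\mathbf g=\sum_ip_i\,\mathbb E\langle\mathbf v_i,\mathbf g(\xi^i)\rangle^2$. By (A.1) and Minkowski's inequality, the square root of this quantity is at most

$$\Big(\sum_ip_i\,\mathbb E\langle\mathbf v_i,\mathbf g\rangle^2\Big)^{1/2}+\Big(\sum_i\|\mathbf v_i\|_2^2\sum_{j\ne i}w_{ij}\|\mathbf f_i-\mathbf f_j\|_2^2\Big)^{1/2}.$$

The first term equals $\sqrt V$, since $\sum_ip_i\mathbf v_i\mathbf v_i^T=\mathbf I$. In the second term, $w_{ij}=0$ if $p_i=1$, and $\|\mathbf v_i\|_2^2=1/\kappa\le d/k$ otherwise. By (1.1), that term is at most $\sqrt{2dV/k}\le\sqrt V$. So $\mathbb E\,\mathbf g^T\mathbf M\mathbf g\le4V$.

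Two applications of Cauchy–Schwarz now give

$$V^2=(\mathbb E\,\mathbf g^T\mathbf M\mathbf y)^2\le4V\,\mathbb E\,\mathbf y^T\mathbf M\mathbf y=4V\,\mathbb E\,\mathbf y^T\mathbf g\le4V\sqrt{V\,\mathbb E_\mu R}.$$

Hence $V\le16\,\mathbb E_\mu R$.

**Upper bound for pivotal sampling.** Shimizu et al. (2024, Appendix B) prove that pivotal leverage score sampling on any fixed tree has $\|\mathbf M-\mathbf I\|_2\le1/2$ with probability $199/200$, once $k\ge c_0d\log(2d)$. This covers our two-leaf convention: replacing a row and its label by two copies scaled by $1/\sqrt2$ preserves the regression problem and halves the leverage score.

For the random tree of Theorem 1.1, $\mathbb E\|\mathbf g\|_2^2\le CV$. By Markov's inequality, $\|\mathbf g\|_2^2\le200CV$ with probability at least $199/200$. When both events hold,

$$R\le4\|\mathbf g\|_2^2\le12800\,C\,\mathbb E_\mu R. \qquad∎$$

## B Proof of Theorem 1.2

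### B.1 Upper Bound

It suffices to prove $\mathbb E\|\xi-p\|_{\hat c}\le O(\log2k)\,\mathcal E_\mu(\hat c)$, which then replaces Lemma 3.2 in Appendix A.

By Lemma 3.1 there are at most $2k$ hubs. Let $\gamma$ be the shortest-path metric on them for the edge lengths $\hat c$. By Fakcharoenphol et al. (2004), there is a random weighted tree containing the hubs whose metric $\tilde\gamma$ satisfies $\tilde\gamma\ge\gamma$ and $\mathbb E\tilde\gamma\le O(\log2k)\,\gamma$.

For an edge $e$ of this tree, let $L_e$ be its length and let $A_e$ be the set of rows whose hubs lie on one side of it. The quantity $\|z\|_{\hat c}$ is the cost of transporting the cluster totals of $z$ under $\gamma$. It is at most the cost under $\tilde\gamma$, which equals $\sum_eL_e|z(A_e)|$.

An integer-valued random variable $X$ with independent copy $X'$ satisfies

$$\mathbb E|X-\mathbb EX|\le\mathbb E|X-X'|\le\mathbb E(X-X')^2=2\operatorname{Var}X .$$

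Also $\operatorname{Var}\xi(A)=\sum_{i\in A,j\notin A}w_{ij}$ by (1.1). Therefore

$$\mathbb E\|\xi-p\|_{\hat c}\le2\sum_eL_e\operatorname{Var}\xi(A_e)=2\sum_{i<j}w_{ij}\,\tilde\gamma(\pi(i),\pi(j)).$$

Averaging over the tree, and using $w_{ij}\ge0$ and $\gamma\le\hat c$, proves the claim. ∎

### B.2 Lower Bound

Let $m$ be a large multiple of $8$, let $Q=\mathbb F_2^m$, and put $\eta=2^{-m/8}$. Write $\chi_s(x)=(-1)^{s\cdot x}$, and let $|s|$ be the Hamming weight. By the entropy bound, Hamming balls of radii $m/4$ and $m/100$ have at most $2^{0.82m}$ and $2^{0.09m}$ points respectively.

**A random code.** A uniformly random subspace $W$ of dimension $m/8$ contains a given nonzero vector with probability at most $2^{-m}/\eta$. So with probability at least $1/2$ it contains no nonzero vector of weight at most $m/4$. Condition on this event.

Let $X\in\{0,1\}^Q$ be the indicator of a uniformly random coset of $W^\perp$. It has exactly $\eta2^m$ ones, and $X_x=\eta\sum_{s\in W}\chi_s(x+x_0)$ for a uniform $x_0\in Q$. Hence $\mathbb EX_x=\eta$ and

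$$\operatorname{Cov}(X_x,X_y)=\sum_{s\ne0}\lambda_s\chi_s(x+y),\qquad\lambda_s=\eta^2\Pr[s\in W].$$

Here $\lambda_s=0$ for $|s|\le m/4$, and $\lambda_s\le2\eta2^{-m}$ for all other $s$.

**Cancelling long-range covariances.** Put $\lambda_s^*=8\eta2^{-m}|s|/m$. Then $\lambda_s^*\ge\lambda_s$ and $\sum_s\lambda^*_s=4\eta\le1$. Define $Y$ independently of $X$ as follows. For each $s\ne0$, with probability $\lambda^*_s-\lambda_s$ let $Y=\pm\chi_s$ with a fair sign. With the remaining probability let $Y=0$.

The counts $N_x=1+X_x+Y_x$ lie in $\{0,1,2,3\}$. They have mean $1+\eta$ and always sum to $k=(1+\eta)2^m$. Using $|s|=\frac12\sum_l(1-\chi_s(e_l))$ and orthogonality of characters,

$$\operatorname{Cov}(N_x,N_y)=\sum_s\lambda^*_s\chi_s(x+y)=\begin{cases}4\eta&\text{if }x=y,\\-4\eta/m&\text{if }|x+y|=1,\\0&\text{otherwise.}\end{cases}$$

**The design.** Place three rows at each $x\in Q$ and select a uniformly random $N_x$ of them, independently across $x$ given $N$. This defines $\mu$. Every marginal equals $\bar p=(1+\eta)/3\le1/2$.

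Rows at distinct vertices have covariance $\operatorname{Cov}(N_x,N_y)/9\le0$. Distinct rows at one vertex have covariance $(4\eta-3\bar p(1-\bar p))/6<0$. So $\mu$ is negatively correlated. If $c$ is the Hamming distance between the vertices of two rows, then

$$\mathcal E_\mu(c)=m2^{m-1}\cdot\frac{4\eta}{m}=2\eta2^m .$$

**Every sample is far from the mean.** Let $\xi'$ be any binary vector with $k$ ones. Let $M_x$ be its count at $x$ minus one, and let $F=\{x:M_x\ne0\}$. This set is nonempty, since $\sum_xM_x=\eta2^m$. Every $1$-Lipschitz function $\psi$ on $Q$ gives

$$\|\xi'-p\|_c\ge\sum_x\psi_x(M_x-\eta).$$

- If $|F|\ge m\eta2^m$, take $\psi_x=\frac12\operatorname{sign}(M_x-\eta)$. The sum is at least $|F|(1-\eta)/2\ge m\eta2^m/4$.
- Otherwise take $\psi_x=-\operatorname{dist}(x,F)$. The sum equals $\eta\sum_x\operatorname{dist}(x,F)$. The fraction of vertices within distance $m/100$ of $F$ is at most $m\eta2^{0.09m}\le1/2$. So the sum is at least $m\eta2^m/200$.

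By Lemma 3.2, every NA design $\nu$ with these marginals therefore has

$$\mathcal E_\nu(c)\ge\frac{m\eta2^m}{800}=\frac m{1600}\,\mathcal E_\mu(c).$$

The bound extends to mixtures by linearity. By (1.1), $\mathcal E(c)$ is the sum of $\mathbf b^T\Sigma\mathbf b$ over the $m$ coordinate functions $\mathbf b$ of the cube. Under $\mu$ these $m$ terms are equal and positive. So one coordinate has variance ratio at least $m/1600=\Omega(\log k)$. ∎

## C Proof of Proposition 1.3

Both examples have all marginals equal to $1/2$. In that case every match with positive stake is between two predetermined rows and has stake $1/4$. A tree therefore acts as a fixed perfect matching, and selects one row from each pair.

**Part 1.** For $m\ge2$, join two vertices $s,t$ by $m$ internally disjoint paths with $m$ edges each. Place one row at $s$, one at $t$, and two at every inner vertex.

Give each edge $e$ a random bit $\phi_e$ with mean $1/(2m)$. The bits on the edges at $s$ are mutually exclusive, as are those at $t$. These two groups and all the other bits are independent. Set

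$$\xi_s=\sum_{e\ni s}\phi_e,\qquad\xi_t=1-\sum_{e\ni t}\phi_e .$$

At an inner vertex with edge $e$ towards $s$ and edge $e'$ towards $t$, assign the bits $1-\phi_e$ and $\phi_{e'}$ to its two rows in an independent, uniformly random order. Then every marginal is $1/2$, and $k=m(m-1)+1\le m^2$.

Before the random ordering, the coordinates split into independent blocks, each containing exactly one $1$ or exactly one $0$. Such a law is strongly Rayleigh. Exchanging two coordinates with probability $1/2$ preserves this property (Borcea et al., 2009, Theorem 4.20). So $\mu$ is strongly Rayleigh.

Now fix a tree. There are two cases.

- The tree pairs $s$ with a row at an inner vertex. Let $\mathbf b$ be the indicator of the two rows at that vertex. Then $\mathbf b^T\Sigma_T\mathbf b\ge1/4$, while $\mathbf b^T\Sigma_\mu\mathbf b=\operatorname{Var}(\phi_{e'}-\phi_e)\le1/m$.
- The tree pairs $s$ with $t$. Let $\mathbf b$ be the graph distance from $s$. Then $\mathbf b^T\Sigma_T\mathbf b\ge m^2/4$. Under $\mu$, $\langle\mathbf b,\xi\rangle$ is a constant minus $\sum_e\phi_e$, which has variance at most $m/2$.

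In both cases the ratio is at least $m/4\ge\sqrt k/4$.

**Part 2.** Select $\{1,2\}$ or $\{3,4\}$ with equal probability. Conditioning on one selected row changes each of the four marginals by $1/2$, and further conditioning changes nothing. So the one-sided $\ell_\infty$ independence parameter is $2$. The statistic with $\mathbf b=(1,-1,2,-2)$ has variance zero under this design, and positive variance under every perfect matching. ∎

**Remark.** In Part 1 a random tree loses nothing at all. For any negatively correlated design with marginals $1/2$, the weights $4w_{ij}$ sum to one at each row. They sum to at least one across the cut defined by any odd set $A$, since $\xi(A)$ is an integer with half-integer mean and so has variance at least $1/4$. By the theorem of Edmonds (1965), $4w$ is then a convex combination of perfect matchings. Thus some distribution over trees has $\mathbb E_T\Sigma_T=\Sigma_\mu$.
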